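# The Price of a Small Loss in Repeated Games with an Unknown Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

An uninformed decision maker repeatedly plays one of finitely many zero-sum matrix games, with random rewards and perfect monitoring. Under the assumptions of Shimkin and Shwartz (common reward supports, unique optimal strategies, distinct values), his worst-case loss can be kept bounded at every parameter that has no "bad" alternative. We determine how far these bounded losses can be reduced. For two such parameters, keeping the loss at $\theta$ below $\epsilon$ forces a loss of $c(\theta,\theta')\log(1/\epsilon)-O(1)$ at $\theta'$, and this bound is attained up to an additive constant. The coefficient is an explicit ratio of loss to information. The information includes, besides the Kullback–Leibler information of the rewards, the relative entropy of the opponent's mixed action with respect to his minimax strategy. When no parameter has a bad alternative, the same coefficient gives the minimax loss $c(\theta,\theta')\log n+O(1)$ under one change of parameter, and the leading term of the loss under a slowly switching Markov parameter.

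## 1 Introduction

We work in the model of Shimkin and Shwartz [15, 16]. A finite family $\{G(\theta):\theta\in\Theta\}$ of zero-sum matrix games is given. At each stage DM1, who maximizes, chooses $i\in\mathcal I$, while DM2 chooses $j\in\mathcal J$. A reward $a\in\mathcal A$ is then drawn from $p_{\theta,i,j}$, and both players see $(i,j,a)$. All these sets are finite. The strategy $\sigma$ of DM1 may not depend on $\theta$.

Let $v(\theta)$ be the value of $G(\theta)$. For a sequence of parameters $\vartheta=(\vartheta_1,\vartheta_2,\dots)$, with $G(\vartheta_t)$ played at stage $t$, the *worst-case relative loss* is

$$L_n^\sigma(\vartheta)=\max_\tau E_\vartheta^{\sigma,\tau}\sum_{t=1}^n\big(v(\vartheta_t)-a_t\big),\tag{1.1}$$

where $\tau$ ranges over the strategies of DM2. For a constant sequence we write $L_n^\sigma(\theta)$; this is the criterion of [16]. We write $L_n^\sigma(\theta\to\theta')$ for the maximum of (1.1), over $1\le\nu\le n$, on the sequence that equals $\theta$ before stage $\nu$ and $\theta'$ from then on.

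Shimkin and Shwartz associate with each $\theta$ a set $B(\theta)$ of bad alternatives. When $B(\theta)\ne\emptyset$, they find the optimal coefficient of $\log n$ in the loss. When $B(\theta)=\emptyset$, they obtain a bounded loss by punishing DM2 for withholding information. One may ask how small this bounded loss can be made, and whether it can survive a change of parameter.

Both answers depend on one coefficient:

$$c(\theta,\theta')=\sup_y\ \frac{d_{\theta'}(x^*_\theta,y)^+}{I_{\theta',\theta}(x^*_\theta,y)+D(y\,\|\,y^*_\theta)}.\tag{1.2}$$

Here $x^*_\theta,y^*_\theta$ are the optimal strategies in $G(\theta)$, $d_{\theta'}$ is the one-stage loss, $I_{\theta',\theta}$ is the Kullback–Leibler information of the reward, and $D$ is relative entropy. The supremum is over mixed actions whose support lies in that of $y^*_\theta$, and $0/0=0$. The coefficient is finite exactly when $\theta'\notin B(\theta)$. Under the assumptions of [16], recalled in Section 2, we prove the following.

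* If $B(\theta)=B(\theta')=\emptyset$, then for $0<\epsilon\le1$,
$$\inf\Big\{\sup_nL_n^\sigma(\theta'):\ \sup_nL_n^\sigma(\theta)\le\epsilon\Big\}=c(\theta,\theta')\log(1/\epsilon)+O(1).\tag{1.3}$$
One strategy attains this for all such $\theta'$ and remains asymptotically optimal in the sense of [16].
* If all the sets $B(\theta)$ are empty, then $\inf_\sigma L_n^\sigma(\theta\to\theta')=c(\theta,\theta')\log n+O(1)$. For each $n$, one strategy serves all pairs. A change to some $\theta'\in B(\theta)$, in contrast, costs at least order $\sqrt n$.
* If all the sets $B(\theta)$ are empty and the parameter is an irreducible Markov chain with transition probabilities $\epsilon q(\theta,\theta')$, then the optimal loss per stage is $c_q\,\epsilon\log(1/\epsilon)+O(\epsilon)$. Here $c_q$ is an explicit weighted sum of the coefficients (1.2).

The term $D(y\|y^*_\theta)$ is the main point. Our criterion makes no statistical assumption about DM2, yet his actions count as evidence exactly as if they had to be sampled from $y^*_\theta$ whenever $\theta$ is true. This gives the exact rate at which the punishment in [16] substitutes for information.

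When DM2 has only one action, the entropy term vanishes. Formula (1.2) then multiplies a one-stage loss by the classical detection delay of Lorden [10] and Pollak [13]. The order $\epsilon\log(1/\epsilon)$ appears in the filtering problem of Khasminskii and Zeitouni [8]. Our $\sqrt n$ bound adapts an argument of Garivier and Moulines [2], and trade-offs between regrets were studied for bandits by Lattimore [9].

For games, Maiti, Jamieson and Ratliff [11] and Zhang [17] give polylogarithmic bounds on the relative loss for a fixed unknown matrix. Those bounds need no finite parameter set, but they do not give the trade-offs above. Games with a Markov parameter and unobserved rewards were introduced by Renault [14], and their values are hard to compute even in small examples [6]. We know of no earlier appearance of (1.2).

Several ideas in the proofs are borrowed. Risking only what has been won is the principle of safe exploitation [1]; see also [12]. Betting on likelihood ratios goes back to Kelly [7], and [3] tests equilibrium play by betting. Relative entropy measures the cost of imitating another type in the theory of reputations [4].

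Section 2 gives the assumptions and two elementary lemmas. The lower bounds are proved in Section 3. Section 4 develops two sub-strategies, which Section 5 assembles into strategies that attain the bounds. The Appendix contains the lower bounds for a Markov parameter.

## 2 Assumptions and Notation

We take $|\Theta|\ge2$ and keep the three assumptions of [16] throughout.

**Assumption A1:** For each $(i,j)$, the support of $p_{\theta,i,j}$ does not depend on $\theta$.

**Assumption A2:** Each $G(\theta)$ has exactly one pair $(x^*_\theta,y^*_\theta)$ of optimal strategies.

**Assumption A3:** $\Delta:=\min_{\theta\ne\theta'}|v(\theta)-v(\theta')|>0$.

Define

$$d_\theta(i,j)=v(\theta)-\sum_a a\,p_{\theta,i,j}(a),\qquad I_{\theta',\theta}(i,j)=D(p_{\theta',i,j}\,\|\,p_{\theta,i,j}),$$

and extend both bilinearly to mixed actions. The bad alternatives to $\theta$ are

$$B(\theta)=\{\theta':\ v(\theta')>v(\theta),\ I_{\theta',\theta}(x^*_\theta,y^*_\theta)=0\}.$$

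A stage at which DM2 plays optimally for the current parameter has non-negative conditional expected loss. In particular, $L_n^\sigma(\vartheta)$ is non-negative and non-decreasing in $n$.

Put $m=|\Theta|-1$ and $\hat D=\max|d_\theta(i,j)|$. Let $\bar c$ be the largest finite value of (1.2), and let $\|\cdot\|$ be the $\ell_1$ norm. The letters $C$ and $\kappa$ denote positive constants that depend only on the family of games and may change from line to line.

When $\theta$ is fixed, we denote the other parameters by $k$ and abbreviate

$$x^*=x^*_\theta,\qquad y^*=y^*_\theta,\qquad I_k=I_{k,\theta},\qquad c_k=c(\theta,k).$$

The supports of $x^*$ and $y^*$ are $\mathcal I^*$ and $\mathcal J^*$.

The following result will be used for the upper bounds.

**Theorem 2.1** ([16, Theorems 3.1 and 5.1]) *There are constants $0<b(\theta)<\infty$, defined when $B(\theta)\neq\emptyset$, with the following properties. If $L_n^\sigma(\theta)=o(n^\alpha)$ for all $\theta$ and all $\alpha>0$, then $\liminf L_n^\sigma(\theta)/\log n\ge b(\theta)$ whenever $B(\theta)\ne\emptyset$. Moreover, some strategy $\sigma^*$ is* asymptotically optimal*: its loss is bounded when $B(\theta)=\emptyset$, and $\limsup L_n^{\sigma^*}(\theta)/\log n=b(\theta)$ otherwise.*

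Part (ii) of the next lemma says that DM1 can place, within the game itself, any small bet on DM2's action that is fair under $y^*$.

**Lemma 2.1** *There is $\delta>0$ such that, for each $\theta$:*

*(i) $\max_jd_\theta(x,j)\ge\delta\|x-x^*\|$ and $\min_id_\theta(i,y)\le-\delta\|y-y^*\|$ for all $x,y$.*

*(ii) If $g\in\mathbb R^{\mathcal J}$, $g\cdot y^*=0$ and $\|g\|_\infty\le\delta$, then some mixed action $x(g)$ satisfies*
$$d_\theta(x(g),j)\le-g_j\ \text{ for all }j,\qquad \|x(g)-x^*\|\le\|g\|_\infty/\delta.$$

*(iii) $d_\theta(x^*,j)\le-\delta$ for $j\notin\mathcal J^*$, and $d_\theta(i,y^*)\ge\delta$ for $i\notin\mathcal I^*$.*

**Proof:** Part (i) is [16, Lemma 4.1], applied to each player. It expresses the fact that a convex piecewise linear function on a polytope grows at least linearly away from a unique minimizer.

For (ii), every $y$ satisfies
$$\min_id_\theta(i,y)+g\cdot y\le-\delta\|y-y^*\|+g\cdot(y-y^*)\le0.$$
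The minimax theorem gives $x(g)$, and (i) bounds its distance from $x^*$.

For (iii), take $g_j=\delta\mathbf 1\{j\notin\mathcal J^*\}$. Then $x(g)$ is optimal, so it equals $x^*$. The second assertion follows by exchanging the players. □

For $y$ supported in $\mathcal J^*$, put $R_k(y)=I_k(x^*,y)+D(y\|y^*)$. For $\gamma>0$, the Gibbs variational formula gives

$$F_k(\gamma):=\max_y\{d_k(x^*,y)-\gamma R_k(y)\}=\gamma\log\sum_{j\in\mathcal J^*}y^*_j\,e^{\,d_k(x^*,j)/\gamma-I_k(x^*,j)}.\tag{2.1}$$

**Lemma 2.2** *The coefficient $c_k$ is infinite if and only if $k\in B(\theta)$. If $k\notin B(\theta)$, then $F_k(c_k+s)\le-\kappa s$ for $0<s\le1$. If $0<c_k<\infty$, then some $y^k$ supported in $\mathcal J^*$ satisfies*
$$d_k(x^*,y^k)=c_kR_k(y^k)>0.\tag{2.2}$$

**Proof:** Suppose $I_k(x^*,y^*)>0$. Then $R_k$ is continuous and positive on a compact set, so $R_k\ge\kappa$. The supremum (1.2) is therefore finite and attained, and $d_k(x^*,y)-(c_k+s)R_k(y)\le-\kappa s$.

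Suppose $I_k(x^*,y^*)=0$. The two games then agree on $\mathcal I^*\times\mathcal J^*$, so $d_k(x^*,y)=v(k)-v(\theta)$ for all $y$ supported in $\mathcal J^*$. If this number is positive, then $k\in B(\theta)$, and $y=y^*$ gives $c_k=\infty$. Otherwise it is at most $-\Delta$, so $c_k=0$ and $F_k\le-\Delta$. □

## 3 Lower Bounds on the Loss

**Theorem 3.1** *Let $\theta\ne\theta'$, and let $\sigma$ be any strategy of DM1.*

*(i) If $\theta'\notin B(\theta)$, $0<\epsilon\le1$ and $n\ge\log^2(1/\epsilon)$, then*
$$L_n^\sigma(\theta)\le\epsilon\quad\text{implies}\quad L_n^\sigma(\theta')\ge c(\theta,\theta')\log(1/\epsilon)-C.$$

*(ii) If $\theta'\notin B(\theta)$, then $L_n^\sigma(\theta\to\theta')\ge c(\theta,\theta')\log n-C$ for all $n$.*

*(iii) If $\theta'\in B(\theta)$, then $L_n^\sigma(\theta\to\theta')\ge\kappa\sqrt n-C$ for all $n$.*

The proof rests on a one-stage inequality. For use in the Appendix, we state it for several alternatives at once.

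Fix $\theta$ and a set $\mathcal K$ of parameters with $0<c_k<\infty$. Consider a mixed action $x$ and weights $z=(z_k)_{k\in\mathcal K}$ with sum $S$. Let $j(x)$ maximize $d_\theta(x,\cdot)$, and let $e_j$ be the point mass at $j$. With constants $M_1,\dots,M_4,\bar z$ to be chosen, define

$$\eta=M_4S,\qquad \bar y=(1-\eta)y^*+\eta\,e_{j(x)},\qquad f=d_\theta(x,\bar y)+\sum_kz_k\,d_k(x,y^k),$$

$$\Lambda_k=\frac{y^k_j\,p_{k,i,j}(a)}{\bar y_j\,p_{\theta,i,j}(a)},\qquad \tilde z_k=z_k\Lambda_k\mathbf 1\{z_k\Lambda_k\le\bar z/2\}.\tag{3.1}$$

Let $E$ be the expectation when $i\sim x$, $j\sim\bar y$ and $a\sim p_{\theta,i,j}$. Given numbers $w_k\ge0$, put $h(z)=z\log(1/z)$ and

$$\phi_k(z)=c_kh(z)-M_1z+M_2z^2-M_3\sqrt{w_kz},\qquad\phi_k(0)=0.$$

**Lemma 3.1** *The constants can be chosen, independently of the $w_k$, so that $\bar z\le1$, $\phi_k\le c_kh$ on $[0,\bar z]$, and the following holds. For every $x$, and whenever $w_k\le z_k\le\bar z$ for all $k$, we have $\eta\le1/2$, $d_\theta(x,\bar y)\ge0$, and*

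$$f\ge\kappa S,\tag{3.2}$$

$$f\ge\sum_k\Big(\phi_k(z_k)-E\phi_k(\tilde z_k)+2c_k\sqrt{w_kz_k}\Big).\tag{3.3}$$

**Proof:** Put $\xi=\|x-x^*\|$. If $\eta\le1/2$, then $\bar y\ge y^*/2$. By A1, it follows that $E\Lambda_k=1$ and that $\Lambda_k\le\bar\Lambda$ for a constant $\bar\Lambda\ge1$.

On the region $\bar y\ge y^*/2$, the quantities $E\Lambda_k\log\Lambda_k$, $E\Lambda_k^2$ and $E\sqrt{\Lambda_k}$ are Lipschitz functions of $(x,\bar y)$, since only columns in $\mathcal J^*$ contribute. At $(x^*,y^*)$ the first equals $R_k(y^k)>0$. Thus $\Lambda_k$ is not constant there, so the second exceeds $1$ and the third is less than $1$. By (2.2), there are constants $\chi>0$ and $C_0\ge\hat D$ such that

$$d_k(x,y^k)-c_kE\Lambda_k\log\Lambda_k\ge-C_0(\xi+\eta),$$

$$\min\{E\Lambda_k^2-1,\ 1-E\sqrt{\Lambda_k}\}\ge\chi-C_0(\xi+\eta).$$

Now choose, in this order,
$$M_3=2\bar c/\chi,\qquad C_1=C_0(2+M_3),\qquad M_4=C_1/\delta,\qquad M_2=mC_1M_4/\chi.$$
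Take $0<\bar z\le1$ with $M_2\bar z\le1$ and $mM_4\bar z\le1/2$. Finally, set $M_1=\bar c\log(2/\bar z)+\bar\Lambda$. Then $\eta\le1/2$ and $\phi_k\le c_kh$ on $[0,\bar z]$. Also $\phi_k\le0$ on $(\bar z/2,\bar z\bar\Lambda]$, so $\phi_k(\tilde z_k)\ge\phi_k(z_k\Lambda_k)$.

Since $d_\theta(x,y^*)\ge0$, Lemma 2.1(i) gives
$$d_\theta(x,\bar y)\ge\eta\delta\xi=C_1\xi S.\tag{3.4}$$
Together with (2.2) and $d_k(x,y^k)\ge d_k(x^*,y^k)-\hat D\xi$, this proves (3.2).

Next, because $E\Lambda_k=1$,
$$E\phi_k(z_k\Lambda_k)-\phi_k(z_k)=-c_kz_kE\Lambda_k\log\Lambda_k+M_2z_k^2(E\Lambda_k^2-1)+M_3\sqrt{w_kz_k}\,(1-E\sqrt{\Lambda_k}).$$
Using $M_2z_k^2\le z_k$ and $\sqrt{w_kz_k}\le z_k$ in the error terms, we obtain
$$z_kd_k(x,y^k)+E\phi_k(\tilde z_k)-\phi_k(z_k)\ge\chi M_2z_k^2+2\bar c\sqrt{w_kz_k}-C_1(\xi+\eta)z_k.$$
Sum over $k$. The term $C_1\xi S$ is cancelled by (3.4), and $C_1\eta S=C_1M_4S^2\le\chi M_2\sum_kz_k^2$. This proves (3.3). □

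We now define the strategies of DM2. Fix $\sigma$, so that DM1's mixed action $x_t$ is a function of the history. Fix also deterministic increments $\alpha_{k,t}\in[0,\bar z/2]$. Starting from $\tilde z_{k,0}=0$, let
$$z_{k,t}=\tilde z_{k,t-1}+\alpha_{k,t}.$$
Compute $\bar y_t$, $f_t$, $\Lambda_{k,t}$ and $\tilde z_{k,t}$ from $(x_t,z_t)$ and the outcome of stage $t$, as in (3.1). This is a Shiryaev–Roberts recursion (see [13]) with resets. Consider two kinds of play.

* Under $P$, the parameter is always $\theta$ and DM2 plays $\bar y_t$.
* Under $P_{\nu,k}$, play follows $P$ before stage $\nu$, and the parameter is $k$ from stage $\nu$ on. DM2 then *hides*: he plays $y^k$ up to and including the first stage $t\ge\nu$ with $z_{k,t}\Lambda_{k,t}>\bar z/2$. Afterwards he plays $y^*_k$.

Every stage at which DM2 is not hiding has non-negative conditional expected loss. Let $H^k_{\nu,t}$ be the event that $z_{k,s}\Lambda_{k,s}\le\bar z/2$ for $\nu\le s<t$, so that he is still hiding at stage $t$. Unrolling the recursion gives
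$$z_{k,t}=\sum_{\nu\le t}\alpha_{k,\nu}\,\mathbf 1\{H^k_{\nu,t}\}\prod_{s=\nu}^{t-1}\Lambda_{k,s}.$$
On $H^k_{\nu,t}$, the product is the density of $P_{\nu,k}$ with respect to $P$ for the first $t-1$ stages. Hence, for every function $u$ of those stages,

$$E[z_{k,t}\,u]=\sum_{\nu\le t}\alpha_{k,\nu}\,E_{\nu,k}\big[\mathbf 1\{H^k_{\nu,t}\}\,u\big].\tag{3.5}$$

Thus $\sum_tEf_t$ is the expected loss under $P$ plus the $\alpha$-weighted expected losses during hiding.

**Lemma 3.2** *If $\alpha_{k,t}=w_k\in(0,\bar z/2]$ for all $t$, then for every $n$,*
$$\sum_{t=1}^nEf_t\ge n\sum_kw_k\big(c_k\log(1/w_k)-C\big)-C.$$

**Proof:** Let $z\ge w=w_k$. By concavity, and since $\log(z/w)\le2\sqrt{z/w}$,
$$h(z)-h(z-w)\ge w\big(\log(1/z)-1\big)\ge w\log(1/w)-w-2\sqrt{wz}.$$
Also $\sqrt{wz}-\sqrt{w(z-w)}\le w$. Therefore
$$\phi_k(z)-\phi_k(z-w)+2c_k\sqrt{wz}\ge w\big(c_k\log(1/w)-C\big).$$
Sum (3.3) over $t$, and use $\tilde z_{k,t-1}=z_{k,t}-w_k$. The remaining boundary terms satisfy $\phi_k(\tilde z_{k,n})\le\bar c$. □

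**Proof of Theorem 3.1:** Losses are non-negative, so we may assume that $\epsilon$ is small in (i) and that $n$ is large in (ii) and (iii). In (i) and (ii) we may also assume $c:=c(\theta,\theta')>0$. We take $\mathcal K=\{\theta'\}$ and drop the index $k$.

(i) Put $\lambda=\log(1/\epsilon)$. Take $\alpha_1=\epsilon$, $\alpha_t=0$ for $t>1$, and $w=0$. By (3.5) and (3.3),

$$\epsilon+\epsilon L_n^\sigma(\theta')\ \ge\ \sum_{t=1}^nEf_t\ \ge\ \phi(\epsilon)-E\phi(z_{n+1}).\tag{3.6}$$

We may suppose $L_n^\sigma(\theta')\le c\lambda$. Since $Ez_t$ is non-increasing, (3.2) gives $\kappa nEz_{n+1}\le\epsilon(1+c\lambda)$. As $n\ge\lambda^2$, we get $Ez_{n+1}\le C\epsilon/\lambda$. By Jensen's inequality,
$$E\phi(z_{n+1})\le c\,h(Ez_{n+1})\le C\epsilon.$$
Since $\phi(\epsilon)\ge\epsilon(c\lambda-M_1)$, the claim follows from (3.6).

(ii) Let $R=\lfloor\frac12\log_2n\rfloor$. Form consecutive blocks of lengths $n_r=\lfloor n2^{-r}\rfloor$, $1\le r\le R$, all of which end before stage $n$. In block $r$, DM2 restarts the construction with $\alpha_t=w=1/n_r$.

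Let $X_r$ be the expected loss in block $r$ when there is no change. Let $Y_r$ be the expected loss during the hiding stages of that block, averaged over the change times in the block. Apply Lemma 3.2 and (3.5) conditionally on the history preceding the block. This gives
$$X_r+Y_r\ge c\log n_r-C.$$
With $L=L_n^\sigma(\theta\to\theta')$, a change in block $r$ and a change at stage $n$ give, respectively,
$$L\ge X_1+\dots+X_{r-1}+Y_r,\qquad L\ge X_1+\dots+X_R.$$
Give the first inequality weight $2^{-r}$ for each $r$, and the second weight $2^{-R}$. The weights sum to one, and
$$L\ge\sum_{r=1}^R2^{-r}(X_r+Y_r)\ge c(1-2^{-R})\log n-C\ge c\log n-C.$$

(iii) Call an action outside $\mathcal I^*$ a *probe*. Against $y^*$, a probe loses at least $\delta$ under $\theta$. Any other action loses nothing under $\theta$, loses at least $\Delta$ under $\theta'$, and has the same reward law under both.

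Let $l=\lfloor\sqrt{n-1}\rfloor$, and consider $l$ consecutive blocks of length $l$, played under $\theta$ against $y^*$. If each block contains a probe with probability at least $1/2$, a change at stage $n$ gives a loss of at least $\delta l/2$. Otherwise, place the change at the start of a block where this fails. Let DM2 keep playing $y^*$ through the next probe, and $y^*_{\theta'}$ afterwards. The loss is then at least $\Delta l/2-\hat D$. □

**Discussion:** One may think of $z_t$ as the odds of $\theta'$ against $\theta$. Under $\theta$, DM2 best-responds with a probability proportional to these odds. That is enough to hold DM1 near $x^*$, and it hardly affects the information. Under $\theta'$, DM2 chooses $y$ to extract as much as possible before the odds become appreciable. Their logarithm grows at rate $I_{\theta',\theta}(x^*,y)+D(y\|y^*)$, which explains (1.2).

For an example, take Bernoulli rewards with means
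$$G(\theta)=\begin{pmatrix}0.6&0.4\\0.4&0.6\end{pmatrix},\qquad G(\theta')=\begin{pmatrix}0.6&0.8\\0.4&0.8\end{pmatrix}.$$
The values are $0.5$ and $0.6$, and both bad sets are empty. Against $y^*_\theta$, which is the strategy used in the lower bound of [16], $x^*_\theta$ has negative loss under $\theta'$. Against the first column it has positive loss, and the rewards carry no information. These two choices of $y$ suggest the coefficients $0$ and $\infty$. By (2.1), the true coefficient solves
$$e^{0.1/c}+e^{-0.2/c-I}=2,\qquad I=I_{\theta',\theta}(x^*_\theta,2)\approx0.213.$$
Hence $c\approx0.18$, attained when DM2 plays the first column with probability about $0.865$.

## 4 Attaining the Bounds: Preliminary Results

### 4.1 Discussion and Results

We need two sub-strategies. The first, called a *guard*, plays close to $x^*_\theta$ while watching for the alternatives to $\theta$. It keeps a small account $z_k$ for each alternative. The account is staked on DM2's action through Lemma 2.1(ii), and is also multiplied by the likelihood ratio of the reward. Under $\theta$, any expected growth of the accounts is paid for by DM2. Under $k$, DM2 can inflict loss only by letting $\log z_k$ grow.

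Fix $\theta$ with $B(\theta)=\emptyset$, and a small constant $s_0\le1/2$. The guard is specified by a penalty $M\ge1$ and by deposits $w_t\in[0,s_0/(2m)]$, with $w_1>0$. Its state is $z=(z_k)_{k\ne\theta}$, with sum $S$. Initially $z_k=w_1$ for all $k$.

**The guard for $\theta$.** At its $t$-th stage:

1. Put $\gamma_k=c_k+z_k^{1/4}$. For $j\in\mathcal J^*$, define
$$\omega_k(j)=\exp\Big\{\frac{d_k(x^*,j)-F_k(\gamma_k)}{\gamma_k}-I_k(x^*,j)\Big\},\qquad g_j=\sum_kz_k\big(\omega_k(j)-1\big).$$
Put $g_j=0$ for $j\notin\mathcal J^*$. Play $x=x(g)$, and observe $(i,j,a)$.
2. If $j\in\mathcal J^*$, put $\tilde z_k=z_k\,\omega_k(j)\,p_{k,i,j}(a)/p_{\theta,i,j}(a)$. Write $\tilde S$ for the sum of the $\tilde z_k$.
3. A *warning* occurs if $j\notin\mathcal J^*$ or $\tilde S>s_0/2$. At a warning, stop with probability $s_0/(4M)$. If the guard continues after a warning, reset every $\tilde z_k$ to $s_0/(4m)$, so that $\tilde S=s_0/4$.
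4. The next state is $z_k'=(1-\tilde S)\tilde z_k+\tilde S^2/m+w_{t+1}$.

Step 4 shares a little of each account with the others, in the manner of [5]. This keeps a large bet on one alternative from overwhelming the account of another. We allow DM2 to observe the coin in Step 3, which can only increase the worst-case loss.

Let $\psi_k(z)=c_k\log(1/z)+4(1-z^{1/4})$. For a constant $C_2$, define non-negative potentials by

$$U_\theta=\begin{cases}S&\text{while running,}\\M&\text{after stopping,}\end{cases}\qquad U_k=\begin{cases}\psi_k(z_k)+C_2M&\text{while running,}\\0&\text{after stopping.}\end{cases}$$

A prime denotes the value after one stage.

**Proposition 4.1** *For every sufficiently small $s_0$ the guard is well defined. Moreover, there are $C_2,\kappa_1>0$, independent of $M$ and the deposits, such that the following hold at its $t$-th stage, conditionally on the past and on DM2's action $j$.*

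*(i) If the current parameter is $\theta$, then $d_\theta(x,j)+EU_\theta'\le U_\theta+mw_{t+1}$.*

*(ii) If the current parameter is $k\ne\theta$, then $d_k(x,j)+EU_k'\le U_k-\kappa_1z_k^{1/4}$.*

The second sub-strategy chooses which guard to start. DM2 may be able to prevent a correct choice, but he must pay for doing so.

**Proposition 4.2** *For every perfect square $N\ge4$ there is an $N$-stage strategy, ending with an estimate $\hat\theta$, such that for every constant parameter $k\in\Theta$ and every strategy of DM2,*
$$E\Big[\sum_{t=1}^N(v(k)-a_t)+\frac{\Delta N}2\mathbf 1\{\hat\theta\ne k\}\Big]\le C_3N^{3/4}.$$
*The constant $C_3$ does not depend on $N$.*

We call this strategy an *estimation block*.

### 4.2 Proofs

**Proof of Proposition 4.1:** The constants $C$ and $\kappa$ in this proof do not depend on $s_0$.

We first check that every state satisfies
$$S\le s_0,\qquad z_k>0,\qquad z_k\ge w_t,\qquad z_k\ge S^2/(2m).\tag{4.1}$$
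This is clear initially. Step 4 gives $S'=\tilde S+mw_{t+1}\le s_0$ and
$$z_k'\ge\big(\tilde S^2+(mw_{t+1})^2\big)/m\ge S'^2/(2m).$$
The other two conditions are immediate.

By (2.1), $\sum_jy^*_j\omega_k(j)=1$. Hence $\omega_k(j)\le1/y^*_j$, $g\cdot y^*=0$ and $\|g\|_\infty\le CS$. For small $s_0$, Lemma 2.1(ii) applies and gives $\|x-x^*\|\le CS$. In what follows, $\tilde z_k$ and $\tilde S$ are the values in Step 2, before any reset. By A1, $\tilde S\le CS\le1/2$.

(i) Given a warning, the expectation of $U_\theta'$ over the coin is at most $s_0/4+s_0/4+mw_{t+1}$.

If $j\in\mathcal J^*$, a warning means $\tilde S>s_0/2$. Therefore
$$EU'_\theta\le E\tilde S+mw_{t+1}=S+g_j+mw_{t+1}.$$
The claim follows from $d_\theta(x,j)\le-g_j$.

If $j\notin\mathcal J^*$, Lemma 2.1(iii) gives $d_\theta(x,j)\le-\delta+CS\le-s_0/2$, which again suffices.

(ii) Suppose first that $j\in\mathcal J^*$, and put $\hat z=(1-\tilde S)\tilde z_k\in(0,1]$. Then
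$$E\log(\hat z/z_k)\ge\log\omega_k(j)+I_k(x,j)-CS\ge\frac{d_k(x^*,j)-F_k(\gamma_k)}{\gamma_k}-CS.$$
As a function of $\log z$, $\psi_k$ is concave, and its slope at $z_k$ is $-\gamma_k$. Since $\gamma_k\le\bar c+1$, it follows from Lemma 2.2 that
$$d_k(x,j)+E\psi_k(\hat z)\le\psi_k(z_k)+F_k(\gamma_k)+CS\le\psi_k(z_k)-\kappa z_k^{1/4}+CS.$$
By (4.1), $S\le\sqrt{2mz_k}\le\sqrt{2m}\,s_0^{1/4}z_k^{1/4}$. So for small $s_0$ and some $0<\kappa_1\le1$,

$$d_k(x,j)+E\psi_k(\hat z)\le\psi_k(z_k)-\kappa_1z_k^{1/4}.\tag{4.2}$$

Without a warning, $z_k'\ge\hat z$, so $U_k'\le\psi_k(\hat z)+C_2M$. If the guard continues after a warning, then $z_k'\ge s_0/(8m)$. Given a warning, the expectation of $U_k'$ is therefore at most
$$C_2M-C_2s_0/4+\psi_k\big(s_0/(8m)\big).$$
Choose $C_2$ so that this is at most $C_2M-\hat D-1$ for every $k$.

Since $\psi_k(\hat z)\ge0$, the claim for $j\in\mathcal J^*$ now follows from (4.2). For $j\notin\mathcal J^*$ a warning is certain, and
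$$d_k(x,j)+EU_k'\le C_2M-1\le U_k-\kappa_1z_k^{1/4}.\qquad\square$$

**Proof of Proposition 4.2:** Write $N=l^2$. Run $\sigma^*$ afresh $l$ times, for $l$ stages each time. Let $\hat\theta$ be a parameter whose value is nearest to the average reward, and put $X=\sum_{t\le N}(v(k)-a_t)$.

The contribution of each run to $X$ is at most $Cl$ in absolute value. By Theorem 2.1, its conditional expectation is at most $C\log l$. Orthogonality of martingale differences gives
$$EX^+\le Cl\log l+Cl^{3/2}\le CN^{3/4}.$$
If $\hat\theta\ne k$, then $|X|\ge\Delta N/2$. The random variable in the proposition is thus at most $X+|X|=2X^+$. □

## 5 The Optimal Strategies

For a fixed parameter, it suffices to place one guard in front of the strategy of [16].

**Theorem 5.1** *Let $B(\theta)=\emptyset$ and $0<\epsilon\le1$. There is an asymptotically optimal strategy $\sigma$ such that, for all $n$ and all $\theta'\ne\theta$,*
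$$L_n^\sigma(\theta)\le\epsilon,\qquad L_n^\sigma(\theta')\le c(\theta,\theta')\log(1/\epsilon)+C+L_n^{\sigma^*}(\theta').$$

Together with Theorem 3.1(i), this proves (1.3).

**Proof:** We may assume $\epsilon\le s_0/2$. Run the guard for $\theta$ with $w_1=\epsilon/m$, no later deposits, and $M=1+\sup_nL_n^{\sigma^*}(\theta)$. If it stops, start $\sigma^*$ afresh.

Under $\theta$, sum Proposition 4.1(i) over the stages of the guard, up to stage $n$. The expected loss in those stages, plus $M$ times the probability of stopping, is at most $\epsilon$. The conditional expected loss after stopping is at most $M$. This gives the first bound.

Under $k\ne\theta$, Proposition 4.1(ii) bounds the expected loss during the guard by $\psi_k(\epsilon/m)+C_2M$. The loss afterwards is at most $L_n^{\sigma^*}(k)$. This gives the second bound, and asymptotic optimality follows from Theorem 2.1. □

We turn to a changing parameter, and suppose that $B(\theta)=\emptyset$ for every $\theta$. Choose $s_0$, $C_2$ and $\kappa_1$ so that they serve all the guards. Let
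$$u_t=\frac{u}{t\log^2(t+1)},$$
where $0<u\le1$ is so small that $\sum_tu_t\le\epsilon_0:=s_0/(4m)$.

Write $\psi_{\theta,k}$ for the function $\psi_k$ of the guard for $\theta$. Put $M=1+C_3N^{3/4}$, and fix a perfect square $N$ so large that

$$\max_{\theta\ne k}\psi_{\theta,k}(u_1)+(C_2+1)M\le\Delta N/2.\tag{5.1}$$

This is possible because $C_2$ does not depend on $M$.

**Strategy $\sigma_\epsilon$** ($0\le\epsilon\le\epsilon_0$). Play an estimation block of length $N$. Then run the guard for $\hat\theta$, with penalty $M$ and deposits $w_t=\epsilon+u_t$. When it stops, begin again with a new block.

Consider a parameter sequence that changes at stages $\nu_1<\dots<\nu_K\le n$ and takes the successive values $\theta^0,\dots,\theta^K$. Put $\nu_0=1$. Call the $r$-th change *isolated* if $r=1$ or $\nu_r-\nu_{r-1}\ge w_{\nu_r}^{-1/2}$. Let $\hat c_r=c(\theta^{r-1},\theta^r)$ for an isolated change, and $\hat c_r=\bar c$ otherwise.

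**Lemma 5.1** *If all the sets $B(\theta)$ are empty, then for every such sequence $\vartheta$,*
$$L_n^{\sigma_\epsilon}(\vartheta)\le\sum_{r=1}^K\hat c_r\log(1/w_{\nu_r})+C(K+1)+m\epsilon n.$$

**Proof:** For each $k\in\Theta$, define a function $V_k$ of the state of the strategy at the beginning of a stage.

* At the $t$-th stage of the guard for $k$, let $V_k=S+m\sum_{s>t}u_s$. This is at most $1$.
* In the guard for $\theta\ne k$, let $V_k=\psi_{\theta,k}(z_k)+(C_2+1)M$.
* At the first stage of an estimation block, let $V_k=M$.
* Later in a block, let $V_k$ be the largest expectation, under parameter $k$ and over DM2's strategies, of the remaining loss in the block plus $V_k$ at the start of the next guard.

At the first stage of a block, the largest expectation just described is at most $1+C_3N^{3/4}=M$, by Proposition 4.2 and (5.1). Combining this with Proposition 4.1 and (4.1), every stage played under parameter $k$ satisfies

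$$d_k(x,j)+EV_k'\le V_k+m\epsilon-\zeta.\tag{5.2}$$

Here $\zeta=\kappa_1w_t^{1/4}$ at the $t$-th stage of a guard for a parameter other than $k$, and $\zeta=0$ otherwise. Moreover, $|V_k|\le C$ in a block or in the guard for $k$. At the $t$-th stage of the guard for $\theta\ne k$,
$$0\le V_k\le c(\theta,k)\log(1/w_t)+C.$$

Let $J_r$ be the value of $V_{\theta^r}-V_{\theta^{r-1}}$ at the beginning of stage $\nu_r$. Let $Z_r$ be the sum of $\zeta$ over the stages $\nu_{r-1},\dots,\nu_r-1$. Summing (5.2) bounds the expected loss by
$$C+m\epsilon n+\sum_rE(J_r-Z_r).$$
It remains to show that $J_r-Z_r\le\hat c_r\log(1/w_{\nu_r})+C$.

If stage $\nu_r$ belongs to a block or to the guard for $\theta^r$, then $J_r\le C$. Otherwise it is the $t$-th stage of a guard for some $\theta\neq\theta^r$, with $t\le\nu_r$, and
$$J_r\le c(\theta,\theta^r)\log(1/w_t)+C.$$
Since $w_t\ge w_{\nu_r}$, this suffices if $\theta=\theta^{r-1}$ or if the change is not isolated.

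In the remaining case the guard was already wrong before the change, so
$$Z_r\ge\kappa_1w_t^{1/4}\min\{t-1,\ \nu_r-\nu_{r-1}\}.$$
From $w_t\ge u_t\ge u/t^2$ we get $t\ge\sqrt u\,w_t^{-1/2}$. Since the change is isolated, $\nu_r-\nu_{r-1}$ is at least $t-1$ (when $r=1$) or at least $w_t^{-1/2}$. Hence $Z_r\ge\kappa_1(\sqrt u\,w_t^{-1/4}-1)$, and therefore $J_r-Z_r\le C$. □

**Theorem 5.2** *Suppose that $B(\theta)=\emptyset$ for every $\theta$.*

*(i) For each $n$ there is a strategy $\sigma$ such that, for all $\theta\ne\theta'$,*
$$L_n^\sigma(\theta)\le C,\qquad L_n^\sigma(\theta\to\theta')\le c(\theta,\theta')\log n+C.$$

*(ii) There is a single strategy $\sigma$ such that, for all $n\ge3$ and all $\theta\ne\theta'$,*
$$L_n^\sigma(\theta)\le C,\qquad L_n^\sigma(\theta\to\theta')\le c(\theta,\theta')(\log n+2\log\log n)+C.$$

**Proof:** Apply Lemma 5.1 with $K\le1$. Take $\epsilon=\epsilon_0/n$ for (i), and $\epsilon=0$ for (ii). □

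Finally, let $q(\theta,\theta')\ge0$, $\theta\ne\theta'$, be irreducible transition rates with stationary law $\pi$. Let $(\vartheta_t)$ be the stationary Markov chain that moves from $\theta$ to $\theta'$ with probability $\epsilon q(\theta,\theta')$, independently of the play. DM2 observes $\vartheta_t$ before stage $t$, and DM1 does not. Define

$$\ell_\epsilon=\inf_\sigma\limsup_{n\to\infty}\frac1n\max_\tau E\sum_{t=1}^n\big(v(\vartheta_t)-a_t\big).$$

From here on, constants may also depend on $q$.

**Theorem 5.3** *(i) If $B(\theta)=\emptyset$ for every $\theta$, then as $\epsilon\to0$,*
$$\ell_\epsilon=c_q\,\epsilon\log(1/\epsilon)+O(\epsilon),\qquad c_q=\sum_{\theta\ne\theta'}\pi(\theta)\,q(\theta,\theta')\,c(\theta,\theta').$$

*(ii) If $q(\theta,\theta')>0$ for some $\theta$ and some $\theta'\in B(\theta)$, then for small $\epsilon$,*
$$\kappa\sqrt\epsilon\le\ell_\epsilon\le C\sqrt{\epsilon\log(1/\epsilon)}.$$

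When all the rates are positive, these two cases are exhaustive.

**Proof:** The lower bounds are proved in the Appendix. For the upper bounds, we condition on the parameter sequence.

In case (i), use $\sigma_\epsilon$ and Lemma 5.1, noting that $w_t\ge\epsilon$. The expected number of changes from $\theta$ to $\theta'$ is at most $n\epsilon\pi(\theta)q(\theta,\theta')$. A change that is not isolated comes within $\epsilon^{-1/2}$ stages of the preceding one. The expected number of such changes is at most $Cn\epsilon^{3/2}$, so they contribute $O(n\epsilon)$.

In case (ii), restart $\sigma^*$ every $l$ stages. A run without a change loses at most $C\log l$. A run contains a change with probability at most $Cl\epsilon$, and then loses at most $\hat Dl$. Thus $\ell_\epsilon\le C(l^{-1}\log l+l\epsilon)$. Take $l=\lceil\sqrt{\log(1/\epsilon)/\epsilon}\,\rceil$. □

## Appendix

**Proof of the lower bounds in Theorem 5.3**

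Fix $\sigma$, and let $\epsilon$ be small.

(i) Put $\lambda=\log(1/\epsilon)$, $\bar q=\max_\theta\sum_{k\ne\theta}q(\theta,k)$, $\rho=\epsilon\bar q$ and $\beta=1-\rho$. Generate the chain as follows. Before each stage a clock rings with probability $\rho$. At a ring, the parameter moves from $\theta$ to $k$ with probability $q(\theta,k)/\bar q$, and stays at $\theta$ with the remaining probability. DM2 can simulate the rings at which it stays, so we may assume that he observes all rings.

DM2 plays optimally at the first stage, and then proceeds in cycles. Suppose the parameter just before a cycle is $\theta$. He starts the construction of Section 3 with
$$\mathcal K=\{k:\ q(\theta,k)\,c(\theta,k)>0\},\qquad\alpha_{k,t}=w_k=\epsilon q(\theta,k)/\beta.$$
He plays $\bar y_t$ until the first ring. If that ring leads to some $k\in\mathcal K$, he hides as under $P_{\nu,k}$, and the cycle ends when the hiding does. If it leads elsewhere, or if a second ring interrupts the hiding, he plays optimally for one stage and ends the cycle.

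Condition on everything that precedes the cycle. The probability of no ring through its $t$-th stage is $\beta^t$. The probability of exactly one ring, at a given stage $\nu\le t$ and leading to $k$, is $\beta^tw_k$. By (3.5), the expected loss in the cycle is at least
$$Y:=\sum_{t\ge1}\beta^tEf_t=\rho\sum_{n\ge1}\beta^n\sum_{t=1}^nEf_t.$$
By Lemma 3.2, there is a constant $C_4>0$ such that
$$Y\ge\mu(\theta):=\lambda\sum_{k\ne\theta}\frac{q(\theta,k)}{\bar q}\,c(\theta,k)-C_4.$$
By (3.5) and (3.2), the expected number of hiding stages is $\sum_t\beta^tES_t\le CY$. The cycle therefore contains a second ring with probability at most $C\rho Y$.

Assign to every ring the credit $\mu(\theta)$, where $\theta$ is the parameter just before it. Each credit is at most $\bar c\lambda$. So the expected credit in a cycle is at most $(1+C\epsilon\lambda)Y$, and hence at most $1+C\epsilon\lambda$ times its expected loss.

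Sum over the cycles that begin by stage $n$. The last of them ends no later than the second ring after stage $n$. Its part beyond stage $n$ therefore contributes an expected amount that is bounded uniformly in $n$. By stationarity, the expected credit per stage is $\rho\sum_\theta\pi(\theta)\mu(\theta)=c_q\epsilon\lambda-\rho C_4$. Hence
$$\ell_\epsilon\ge\frac{c_q\epsilon\lambda-\rho C_4}{1+C\epsilon\lambda}\ge c_q\epsilon\lambda-C\epsilon.$$

(ii) Let $l=\lceil\epsilon^{-1/2}\rceil$, and divide time into blocks of length $2l$. In a block that starts with parameter $\theta$, DM2 plays $y^*_\theta$ as long as two conditions hold. First, DM1 has not yet probed in the block, in the sense of the proof of Theorem 3.1(iii). Second, the parameter either has not changed or has changed just once, to $\theta'$. At all other stages DM2 plays optimally for the current parameter.

Given the past, let $p$ be the probability of a probe in such a block when no change occurs. As long as the second condition holds, the law of the play up to the first probing action does not depend on the change time. We count three contributions: a probe in a block without a change, an early change in a block without a probe, and the possible gain from a probe made after the change. All other contributions are non-negative. The expected loss in the block is therefore at least
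$$(1-Cl\epsilon)\,\delta p+\kappa l\epsilon\,(1-p)\,l\Delta-Cl\epsilon\,\hat Dp.$$
Since $l^2\epsilon\ge1$ and $l\epsilon\to0$, this is bounded below by a positive constant, whatever $p$ is. A block starts with parameter $\theta$ with probability $\pi(\theta)>0$. Hence $\ell_\epsilon\ge\kappa\sqrt\epsilon$. □
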